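\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\vc}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\boldsymbol{\beta}}
\newcommand{\Gam}{\boldsymbol{\Gamma}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\W}{\boldsymbol{\mathcal{W}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{Asymptotic normality of the $L_2$ minimum distance estimator of binary regression parameters via a single inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The limit distribution of a minimum distance estimator is usually found by approximating the distance with a quadratic function and showing separately that the estimator is tight. Kim (2017) follows this route for binary regression. This note replaces both steps by one elementary deterministic inequality, which gives the existence, the rate and the linear expansion of the estimator together. Asymptotic normality then follows from the central limit theorem. The original statement needs two corrections: a factor 4 must be removed from the covariance, and a nondegeneracy condition implicit in its proof must be stated. That condition is automatic when the limit law is nonsingular. Examples show that the statement is false without either correction.
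\end{abstract}

\section{Introduction}
Distances of the Cram\'er--von Mises (CvM) type began as goodness-of-fit statistics and later became a standard tool of minimum distance (MD) estimation: see, e.g., Wolfowitz (1957), Parr and Schucany (1980), and Koul (2002). Kim (2017) carried the method over to binary regression, where the CvM-type distance is the squared length of a vector of weighted residuals. The main result of that article, its Theorem 2.2, is the asymptotic normality of the resulting estimator.

The proof given there verifies three conditions of uniform local asymptotic quadraticity (ULAQ). The distance must be close to a quadratic function near the true parameter, bounded in probability at that parameter, and large far from it. For the last condition the reader is sent to the proof of Lemma 5.5.4 of Koul (2002). Theorem 5.4.1 of the same book then turns the three conditions into an expansion of the estimator.

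This note uses none of these steps. We join the estimator by a segment to the point where the linearized residual vector vanishes. The residual vector is small at that point by Taylor's theorem, and so it is small at the estimator by minimality. One of its components, however, is monotone along the segment and initially falls at a definite rate. Hence the segment is short. Beyond calculus and linear algebra, the proof needs only the inequality of Markov and the theorems of Lindeberg--Feller and Slutsky.

Section \ref{sec:md} reviews related arguments, sets up the model and proves the theorem. Section \ref{sec:ex} gives the examples that force our corrections to the printed statement; the proof does not depend on them. Section \ref{sec:con} concludes. Vectors are columns, and a prime on a vector or matrix means transposition. We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, and $\|\cdot\|_\infty$ for the supremum norm of a function.

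\section{Minimum distance estimation}\label{sec:md}
\subsection{Literature review of related arguments}
The use of monotonicity along rays to control an estimator goes back at least to Jure\v{c}kov\'a (1971). Koul (2002) and Kim (2017) apply it to rays from the true parameter, where it yields tightness. Brown (1985) and Ritov (1987) studied monotone estimating equations in several dimensions; a recent account is Cui (2026, Theorem 13.3.1), which produces a root of a strictly monotone field. Pakes and Pollard (1989, Theorem 3.3) compare the minimizer of a norm with the minimizer of its linearization, taking consistency as a hypothesis. Kuchibhotla (2018, Theorem 2.2) uses the Banach fixed point theorem to obtain a locally unique root, with a deterministic bound on its distance from the first Newton iterate. Remote minimizers must then be excluded separately.

The closest argument to ours is Lemma 2 of Hjort and Pollard (1993). From it we take the idea of starting the rays at the solution of the approximating problem, so that consistency and normality are obtained together. Their lemma requires a convex criterion, whereas the distance below is bounded, and hence not convex unless it is constant. Lemma \ref{lem:key} adapts their idea to the norm of a monotone map. It needs no auxiliary convex criterion, no fixed point theorem and no preliminary consistency, and it does not require the residual vector to have a root.

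\subsection{The MD estimator of binary regression parameters}
Let $y_1,\dots,y_n$ be independent binary responses with $\mathbb{P}(y_k=1)=p_k:=p(\vc{x}_k'\B_0)$, where $p$ is a distribution function with derivative $f$, and $\B_0\in\R^J$ with $J$ fixed. The predictors $\vc{x}_k\in\R^J$ and the weights $\vc{d}_k=(d_{k1},\dots,d_{kJ})'$ are nonrandom and may depend on $n$. Let $\bX$ and $\mathbf{D}$ be the matrices with rows $\vc{x}_k'$ and $\vc{d}_k'$. Put
\[
\W(\B):=\sum_{k=1}^n\vc{d}_k\{y_k-p(\vc{x}_k'\B)\},\qquad \cL(\B):=\|\W(\B)\|^2 .
\]
An MD estimator $\wh\B$ is any function of the data that minimizes $\cL$ over $\R^J$ whenever the minimum is attained. It is measurable because the sample space is finite. The assumptions of Kim (2017) are as follows.
\begin{itemize}
\item[(\textbf{a.1})] $\bA:=(\bX'\mathbf{B}\bX)^{-1/2}$ exists, for a given symmetric positive definite $n\times n$ matrix $\mathbf{B}$.
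\item[(\textbf{a.2})] $\sum_k d_{kj}^2=1$ and $\max_k|d_{kj}|\to0$ for each $j$.
\item[(\textbf{a.3})] The vectors $\vc{c}_k:=\bA\vc{x}_k$ satisfy $\max_k\|\vc{c}_k\|\to0$.
\item[(\textbf{a.4})] $\sum_k\|d_{kj}\vc{c}_k\|=O(1)$ for each $j$.
\item[(\textbf{a.5})] $f$ and its derivative $f'$ are bounded.
\item[(\textbf{a.6})] For each unit vector $\vc{e}$, the $n$ numbers $(\vc{d}_k'\vc{e})(\vc{c}_k'\vc{e})$ are all nonnegative or all nonpositive.
\end{itemize}

\begin{rem}
The absolute value in (\textbf{a.2}) and the common sign in (\textbf{a.6}) are written here as they are used in the proofs of Kim (2017). We allow the sign to depend on $\vc{e}$. If it could also depend on $k$, then (\textbf{a.6}) would be vacuous and the theorem false: see Section \ref{sec:sign}.
\end{rem}

Define
\[
\Gam_n(\B):=\sum_{k=1}^n f(\vc{x}_k'\B)\,\vc{c}_k\vc{d}_k',\qquad
\Sig_n:=\sum_{k=1}^n p_k(1-p_k)\,\vc{d}_k\vc{d}_k',
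\]
and $\wt\Gam_n(\B):=\Gam_n(\B)\Gam_n(\B)'$. We omit the argument when it is $\B_0$. Let $\gamma_n$ be the smallest singular value of $\Gam_n$, and let
\[
\delta_n:=\tfrac12\|f'\|_\infty\sum_{k=1}^n\|\vc{d}_k\|\,\|\vc{c}_k\|^2 .
\]
By (\textbf{a.4}), $\sum_k\|\vc{d}_k\|\|\vc{c}_k\|=O(1)$. Together with (\textbf{a.3}) and (\textbf{a.5}), this gives
\begin{equation}\label{eq:size}
\|\Gam_n\|=O(1),\qquad \delta_n\to0 .
\end{equation}

\subsection{A deterministic inequality and asymptotic properties of the MD estimator}
Write $\vc{V}(\vc{u}):=\W(\B_0+\bA\vc{u})$ and $\vc{Z}:=\W(\B_0)$. The vector $\vc{Z}$ has mean zero and covariance $\Sig_n$, so (\textbf{a.2}) gives
\begin{equation}\label{eq:Z}
\mathbb{E}\|\vc{Z}\|^2=\operatorname{tr}\Sig_n\le J/4 .
\end{equation}
Since $\vc{x}_k'\bA\vc{u}=\vc{c}_k'\vc{u}$, Taylor's theorem applied to each summand gives
\begin{equation}\label{eq:taylor}
\|\vc{V}(\vc{u})-\vc{Z}+\Gam_n'\vc{u}\|\le\delta_n\|\vc{u}\|^2,\qquad \vc{u}\in\R^J .
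\end{equation}

The first lemma puts (\textbf{a.6}) in a convenient form. For the weights $\mathbf{D}=\bX\bA$ used in the simulations of Kim (2017), we have $\vc{d}_k=\vc{c}_k$, and the lemma holds trivially with $\bQ=\mathbf{I}$.

\begin{lem}\label{lem:Q}
Under (\textbf{a.6}), there is an orthogonal matrix $\bQ$ such that every $\bQ\vc{d}_k\vc{c}_k'$ is symmetric and positive semidefinite.
\end{lem}
\begin{proof}
Ignore the indices with $\vc{d}_k=\vc{0}$ or $\vc{c}_k=\vc{0}$, and put $\vc{a}_k:=\vc{d}_k/\|\vc{d}_k\|$ and $\vc{b}_k:=\vc{c}_k/\|\vc{c}_k\|$. For any $k,l$, assumption (\textbf{a.6}) gives
\[
(\vc{a}_k'\vc{e})(\vc{b}_k'\vc{e})(\vc{a}_l'\vc{e})(\vc{b}_l'\vc{e})\ge0\quad\text{for all }\vc{e}\in\R^J .
\]
A product of nonzero linear forms changes sign across a hyperplane that is the kernel of an odd number of them. The four unit vectors therefore fall into two pairs, each equal up to sign, and nonnegativity forces the two signs to agree. Each of the three possible pairings gives $\vc{a}_k'\vc{a}_l=\vc{b}_k'\vc{b}_l$. Thus $\vc{a}_k\mapsto\vc{b}_k$ preserves inner products and extends to an orthogonal map $\bQ$. Then $\bQ\vc{d}_k\vc{c}_k'=\|\vc{d}_k\|\|\vc{c}_k\|\,\vc{b}_k\vc{b}_k'$.
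\end{proof}

The next lemma is the inequality of the title. It holds for every $n$ and every value of the responses.

\begin{lem}\label{lem:key}
Assume (\textbf{a.1}), (\textbf{a.5}), (\textbf{a.6}) and $\gamma_n>0$. Let $\vc{v}:=(\Gam_n')^{-1}\vc{Z}$ and $\rho:=\delta_n(1+\|\vc{v}\|)^2$. If $\|\vc{V}(\vc{u})\|\le\|\vc{V}(\vc{v})\|$, then
\[
\min\{1,\|\vc{u}-\vc{v}\|\}\le 2\rho/\gamma_n .
\]
\end{lem}
\begin{proof}
Write $\vc{u}=\vc{v}+r\vc{e}$ with $r\ge0$ and $\|\vc{e}\|=1$, and let $t:=\min\{1,r\}$. By (\ref{eq:taylor}),
\[
\|\vc{V}(\vc{v})\|\le\rho,\qquad \|\vc{V}(\vc{v}+t\vc{e})+t\Gam_n'\vc{e}\|\le\rho .
\]
Take $\bQ$ from Lemma \ref{lem:Q}. The function $h(s):=\vc{e}'\bQ\vc{V}(\vc{v}+s\vc{e})$ is nonincreasing, because
\[
\frac{dh}{ds}=-\sum_{k=1}^n f\big(\vc{x}_k'\B_0+\vc{c}_k'(\vc{v}+s\vc{e})\big)\,\vc{e}'\bQ\vc{d}_k\vc{c}_k'\vc{e}\le0 .
\]
The matrix $\bQ\Gam_n'$ is symmetric and positive semidefinite and has the singular values of $\Gam_n$, so $\vc{e}'\bQ\Gam_n'\vc{e}\ge\gamma_n$. Therefore
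\[
-\rho\le-\|\vc{V}(\vc{u})\|\le h(r)\le h(t)\le-t\gamma_n+\rho .\qedhere
\]
\end{proof}

The main result now follows. As in Kim (2017), we suppose that
\begin{equation}\label{eq:cov}
\Gam_n\Sig_n\Gam_n'\longrightarrow\wt\Sig ,
\end{equation}
but we do not need that article's assumption that $\Sig_n$ is positive definite.

\begin{thm}\label{thm:main}
Assume (\textbf{a.1})--(\textbf{a.6}) and (\ref{eq:cov}). Suppose that $\wt\Sig$ is nonsingular or, more generally, that
\begin{equation}\label{eq:nd}
\liminf_{n\to\infty}\gamma_n>0 .
\end{equation}
Then $\cL$ attains its minimum with probability tending to one, and every MD estimator satisfies
\begin{gather}
\bA^{-1}(\wh\B-\B_0)=(\Gam_n')^{-1}\vc{Z}+O_p(\delta_n),\label{eq:lin}\\
\wt\Gam_n\bA^{-1}(\wh\B-\B_0)\Rightarrow_{\mathcal D}N(\vc{0},\wt\Sig).\label{eq:clt}
\end{gather}
In (\ref{eq:clt}) one may replace $\wt\Gam_n$ by $\wt\Gam_n(\B_n)$ for any $\B_n$ with $\bA^{-1}(\B_n-\B_0)=O_p(1)$, in particular for $\B_n=\wh\B$.
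\end{thm}
\begin{proof}
By (\ref{eq:Z}), $\vc{e}'\Gam_n\Sig_n\Gam_n'\vc{e}\le(J/4)\|\Gam_n'\vc{e}\|^2$ for all $\vc{e}$, so a nonsingular $\wt\Sig$ does imply (\ref{eq:nd}).

By (\ref{eq:Z}) and (\ref{eq:nd}), $\vc{v}=O_p(1)$, and hence $2\rho/\gamma_n=O_p(\delta_n)=o_p(1)$. When $2\rho/\gamma_n<1$, Lemma \ref{lem:key} places the nonempty closed set $\{\vc{u}:\|\vc{V}(\vc{u})\|\le\|\vc{V}(\vc{v})\|\}$ in the ball of radius $2\rho/\gamma_n$ about $\vc{v}$. So $\|\vc{V}\|$ attains its minimum, and every minimizer lies in that ball. This proves the existence claim and (\ref{eq:lin}).

Multiplying (\ref{eq:lin}) by the bounded matrix $\wt\Gam_n$ gives
\[
\wt\Gam_n\bA^{-1}(\wh\B-\B_0)=\sum_{k=1}^n\vc{\xi}_k+o_p(1),\qquad \vc{\xi}_k:=\Gam_n\vc{d}_k(y_k-p_k).
\]
The $\vc{\xi}_k$ are independent and centered, and the sum of their covariances tends to $\wt\Sig$. They are bounded by $\|\Gam_n\|\max_k\|\vc{d}_k\|\to0$, so for each $\varepsilon>0$ the Lindeberg sum $\sum_k\mathbb{E}[\|\vc{\xi}_k\|^2;\|\vc{\xi}_k\|>\varepsilon]$ is eventually zero. These are the hypotheses of the Lindeberg--Feller theorem (van der Vaart, 1998, Proposition 2.27), which gives $\sum_k\vc{\xi}_k\Rightarrow_{\mathcal D}N(\vc{0},\wt\Sig)$ and thus (\ref{eq:clt}).

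Finally, $\|\Gam_n(\B_0+\bA\vc{u})-\Gam_n\|\le2\delta_n\|\vc{u}\|$ by the mean value theorem. Hence $\wt\Gam_n(\B_n)-\wt\Gam_n=o_p(1)$ by (\ref{eq:size}). Since $\bA^{-1}(\wh\B-\B_0)=O_p(1)$, the last claim follows.
\end{proof}

\begin{rem}\label{rem:four}
Theorem 2.2 of Kim (2017) is printed with covariance $4\wt\Sig$. The Hessian of the approximating quadratic function is defined there as $2\bA^{-1}\wt\Gam_n\bA^{-1}$, but its factor 2 is later dropped while that of the gradient is kept. With the factor restored, the statement becomes (\ref{eq:clt}). This also agrees with the sandwich formula for the asymptotic variance given after that theorem. Section \ref{sec:four} checks the constant directly.
\end{rem}

\begin{rem}\label{rem:nd}
Condition (\ref{eq:nd}) is not listed in Kim (2017), and Section \ref{sec:deg} shows that it cannot simply be omitted. It excludes no case in which the original argument is valid, because it follows from the third ULAQ condition. That condition requires, for all $c,\varepsilon>0$, some $b>0$ such that
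\[
\mathbb{P}\Big(\inf_{\|\vc{u}\|>b}\|\vc{V}(\vc{u})\|^2>c\Big)\ge1-\varepsilon\quad\text{for all large }n .
\]
Suppose that $\gamma_n\to0$ along a subsequence, and take unit vectors $\vc{e}_n$ with $\|\Gam_n'\vc{e}_n\|=\gamma_n$. For each fixed $b$, (\ref{eq:taylor}) gives $\|\vc{V}(2b\vc{e}_n)\|\le\|\vc{Z}\|+o(1)$ along that subsequence. Since $\mathbb{P}(\|\vc{Z}\|^2\le J)\ge3/4$ by (\ref{eq:Z}), the condition fails for $c=2J$ and $\varepsilon=1/2$.

Our proof in fact reaches some designs for which the ULAQ conditions fail. As $\|\vc{v}\|\le\|\vc{Z}\|/\gamma_n$ and $\gamma_n=O(1)$, we have $2\rho/\gamma_n=O_p(\delta_n/\gamma_n^3)$. Thus (\ref{eq:clt}) remains true if (\ref{eq:nd}) is weakened to $\gamma_n>0$ and $\delta_n=o(\gamma_n^3)$.
\end{rem}

\begin{rem}
The appeal to Koul (2002) in the original proof is made through the quantity $k_n(\vc{e})=\vc{e}'\Gam_n\vc{e}$. If one assumes outright that $\kappa_n:=\min_{\|\vc{e}\|=1}|k_n(\vc{e})|$ stays away from zero, then Lemma \ref{lem:Q} is not needed for any choice of weights. In the proof of Lemma \ref{lem:key}, take $\bQ=\pm\mathbf{I}$ according to the sign in (\textbf{a.6}) at $\vc{e}$, and write $\kappa_n$ in place of $\gamma_n$.
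\end{rem}

\section{Examples}\label{sec:ex}
Throughout this section $J=1$, $\beta_0=0$ and $p(s)=1/(1+e^{-s})$. We take $|d_k|=n^{-1/2}$, so that $\Sigma_n=1/4$. We choose $\mathbf{B}$ to be the multiple of the identity for which $A=n^{-1/2}$.

\subsection{The limiting variance}\label{sec:four}
Let $x_k=1$ and $d_k=n^{-1/2}$. All hypotheses of Theorem \ref{thm:main} hold, with $\Gamma_n=1/4$ and $\wt\Sigma=1/64$. Unless all responses are equal, $\wh\beta=\log\{\bar y/(1-\bar y)\}$, and the delta method gives $\sqrt n\,\wh\beta\Rightarrow_{\mathcal D}N(0,4)$. Hence $\wt\Gamma_nA^{-1}\wh\beta=\sqrt n\,\wh\beta/16$ converges in distribution to $N(0,1/64)$. The limiting variance is therefore $\wt\Sigma$ and not $4\wt\Sigma$.

\subsection{A degenerate design}\label{sec:deg}
Let $x_k=2^{-k}$ and $d_k=n^{-1/2}$. Then (\textbf{a.1})--(\textbf{a.6}) hold and $1/(8n)\le\Gamma_n\le1/(4n)$, so (\ref{eq:cov}) holds with $\wt\Sigma=0$. Unless all responses are equal, $\wh\beta$ is the unique solution of
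\[
\sum_{k=1}^n\{p(2^{-k}\beta)-\tfrac12\}=\sum_{k=1}^n(y_k-\tfrac12).
\]
Let $m:=\lceil n^{1/4}\rceil$. Since $|p(s)-\frac12|\le\min\{\frac12,|s|/4\}$, the left side has modulus at most $m/2+1/4$ when $|\beta|\le2^m$. By the central limit theorem, the modulus of the right side exceeds this with probability tending to one. Thus, with probability tending to one,
\[
|\wt\Gamma_nA^{-1}\wh\beta|\ge 2^m/(64n^{3/2})\longrightarrow\infty ,
\]
and (\ref{eq:clt}) fails.

\subsection{Weights without a common sign}\label{sec:sign}
Let $n$ be even. Take $(x_k,d_k)=(2,n^{-1/2})$ for even $k$ and $(1,-n^{-1/2})$ for odd $k$. Then $\Gamma_n=1/8$, and every hypothesis of Theorem \ref{thm:main} holds except (\textbf{a.6}). Here $\mathcal{W}(\beta)=Z-\frac12\sqrt n\,g(\beta)$, where $g(\beta):=p(2\beta)-p(\beta)$ is odd, is positive for $\beta>0$, and tends to zero at infinity. With probability tending to one, $0<|Z|<\frac12\sqrt n\,g(1)$. The intermediate value theorem then gives a zero of $\cL$ with $|\beta|>1$. An MD estimator that selects this zero violates (\ref{eq:clt}).

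\section{Conclusion}\label{sec:con}
This note derives the asymptotic normality theorem of Kim (2017), in its corrected form, from one Taylor bound and monotonicity along one segment. The ULAQ conditions and the two results of Koul (2002) used in the original proof are not needed. The same inequality shows that the estimator exists with probability tending to one, and it bounds the error of the linear approximation at each sample size.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}}
\item Brown, B. M. (1985). Multiparameter linearization theorems. \textit{J. Roy. Statist. Soc. Ser. B} 47, 323--331.
\item Cui, E. H. (2026). The Statistical Compass. arXiv:2606.11282.
\item Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Preprint, available as arXiv:1107.3806.
\item Jure\v{c}kov\'a, J. (1971). Nonparametric estimate of regression coefficients. \textit{Ann. Math. Statist.} 42, 1328--1338.
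\item Kim, J. (2017). Robust and efficient estimation of binary regression parameters via solving a $L_2$ optimization problem. arXiv:1703.07044. (The year is that of the first posting. Our references are to the version bearing this title.)
\item Koul, H. L. (2002). \textit{Weighted Empirical Processes in Dynamic Nonlinear Models}, 2nd ed. Lecture Notes in Statistics 166. Springer.
\item Kuchibhotla, A. K. (2018). Deterministic inequalities for smooth M-estimators. arXiv:1809.05172.
\item Pakes, A. and Pollard, D. (1989). Simulation and the asymptotics of optimization estimators. \textit{Econometrica} 57, 1027--1057.
\item Parr, W. C. and Schucany, W. R. (1980). Minimum distance and robust estimation. \textit{J. Amer. Statist. Assoc.} 75, 616--624.
\item Ritov, Y. (1987). Tightness of monotone random fields. \textit{J. Roy. Statist. Soc. Ser. B} 49, 331--333.
\item van der Vaart, A. W. (1998). \textit{Asymptotic Statistics}. Cambridge University Press.
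\item Wolfowitz, J. (1957). The minimum distance method. \textit{Ann. Math. Statist.} 28, 75--88.
\end{list}

\end{document}
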